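# Limits to the Fisher-consistency of $S$-estimators for functional principal components

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $S$-estimators of Boente and Salibián-Barrera (2015) expand functional data on an orthonormal basis and minimize a sum of squared robust scales of the residual coordinates. At elliptical distributions they are Fisher-consistent whichever basis is used. We prove two converses. The setting is an infinite-dimensional Hilbert space, a known centre, $M$-scales of biweight type, and a process with a finite first moment that gives no mass to hyperplanes through the centre.

First, suppose that at every level $b\in(0,1)$ of the $M$-scale a given subspace is recovered on a somewhere dense set of bases. Then the component of the process orthogonal to that subspace is elliptical, up to a random sign. Second, suppose that the standardized scores are independent, identically distributed and not normal. Then each single $S$-estimator fails to converge to any given subspace on an open dense set of bases.

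The error can be almost maximal, whatever the eigenvalues. Examples show that the first result fails in finite dimension and can fail for a single level, and that both fail without the first moment.

**Key Words:** Elliptical distributions, Fisher-consistency, Functional data, Robust scale, Sieves.

**AMS Subject Classification:** 62G35, 62H25, 62E10.

## 1 Introduction

A robust estimator of principal components should recover the principal subspace when the data contain no outliers. This property is usually verified at elliptical distributions. Functional data, however, are often modelled by a Karhunen–Loève expansion with independent scores, and such a process is elliptical only if it is Gaussian. It therefore matters whether ellipticity is a convenience of the proof or a requirement of the method.

To see what is at stake, take the expansion of Brownian motion and replace its normal scores by uniform or Laplace scores with the same variances. The covariance is unchanged, the tails are light, and the law is invariant under reflection of each principal direction. One would expect a robust procedure to find these directions. We show that the $S$-estimator of Boente and Salibián-Barrera (2015) does not, unless the basis representing the curves belongs to a closed nowhere dense set.

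Several procedures are known to work beyond the elliptical model. For the spherical principal components of Locantore *et al.* (1999), Gervini (2008) obtained Fisher-consistency for finite expansions with symmetric, exchangeable standardized scores. Wang *et al.* (2023) treated pairwise spatial signs under a weak coordinate symmetry. For projection pursuit, Bali *et al.* (2011) used as a sufficient condition that the squared scale of a projection be a quadratic form. For the $S$-estimator, Proposition 3.1 of Boente and Salibián-Barrera (2015) gives Fisher-consistency at elliptical laws in every basis. Later accounts of robust subspace estimators, such as that in Boente and Parada (2023), also state Fisher-consistency under ellipticity. We know of no earlier necessary condition.

Our arguments are related to three classical subjects. Gleason (1957) showed that, in dimension at least three, a non-negative function with a constant sum over orthonormal bases is a quadratic form. Here only the minimizer of such a sum is assumed constant, and only locally in the basis. Schoenberg (1938) identified infinite spherical sequences as normal scale mixtures; see Boente *et al.* (2014) for Hilbert spaces. Here ellipticity is the conclusion. Finally, Braverman (1985) showed that three i.i.d. variables are normal if an absolute moment of their linear combinations, of an order that is not an even integer, is rotation invariant; see also Bryc (1995, Chapter 4). We need a counterpart for a bounded loss, which has no homogeneity. Combining analytic continuation of a transform with positivity, as we do, is a method that goes back to Linnik (see Kagan *et al.*, 1973).

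Section 2 shows that Fisher-consistency on a somewhere dense set of bases forces a parallelogram law for the robust scale. Section 3 deduces that the residual process is elliptical. Section 4 treats a single estimator under independent scores, and the size of its error. Section 5 shows by examples that the main hypotheses are needed, and Section 6 lists what remains open. All proofs are in the Appendix.

## 2 $S$-estimators and the choice of basis

Let $X$ be a random element of an infinite-dimensional separable real Hilbert space $\mathcal H$. As in the Fisher-consistency theory of Boente and Salibián-Barrera (2015), the centre is known and equal to $0$, and residuals are obtained by orthogonal projection. We use the following assumptions.

**A1.** The function $\rho$ is even and continuously differentiable, with $\rho(0)=0$. For some $c>0$, $\rho'>0$ on $(0,c)$ and $\rho=1$ on $[c,\infty)$. The ratio $\rho'(t)/t$ has a finite positive limit at $0$.

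**A2.** $\mathbb P(\langle X,u\rangle=0)=0$ for every $u\ne0$.

**A3.** $\mathbb E\|X\|<\infty$.

Tukey's biweight $\rho(t)=1-(1-t^2/c^2)_+^3$ satisfies A1. For a level $b\in(0,1)$, put
$$\sigma_b(Y)=\inf\{s>0:\mathbb E\rho(Y/s)\le b\},\qquad f_b(u)=\sigma_b^2(\langle X,u\rangle).$$

Fix $q\ge1$. The letters $\mathcal L$ and $\mathcal M$ denote $q$-dimensional subspaces, $P_{\mathcal M}$ is the orthogonal projection onto $\mathcal M$, and $Q_{\mathcal M}=I-P_{\mathcal M}$. Subspaces converge when their projections converge in norm. For an orthonormal basis $\delta=(\delta_j)_{j\ge1}$, define
$$\Psi_\delta(\mathcal M)=\sum_{j\ge1}f_b(Q_{\mathcal M}\delta_j).\tag{1}$$

Let $\mathcal H_p$ be the span of $\delta_1,\dots,\delta_p$. If $\mathcal M\subset\mathcal H_p$, the terms with $j>p$ do not depend on $\mathcal M$, and the first $p$ terms form the objective function of Boente and Salibián-Barrera (2015, Section 3). Their sieve functional is therefore a minimizer $\mathcal M_p$ of (1) among subspaces of $\mathcal H_p$. The estimator $\widehat{\mathcal M}_n$ is defined in the same way from the empirical distribution of $n$ independent copies of $X$, with any $p=p_n\to\infty$.

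We say that the functional is *Fisher-consistent for $\mathcal L$ in the basis $\delta$* if $\mathcal M_p\to\mathcal L$ for every choice of minimizers. We give the set of bases the product topology, so that $\delta^k\to\delta$ means $\|\delta_j^k-\delta_j\|\to0$ for each $j$. Let
$$\mathcal B_b(\mathcal L)=\{\delta:\ \mathcal L\text{ minimizes }\Psi_\delta\}.$$

**Proposition 2.1.** *Assume A1 and A2.*

*(a) $\Psi_\delta(\mathcal M)$ is finite and jointly continuous in $(\delta,\mathcal M)$. Hence $\mathcal B_b(\mathcal L)$ is closed.*

*(b) $\Psi_\delta(\mathcal M_p)\to\inf_{\mathcal M}\Psi_\delta(\mathcal M)$.*

*(c) If $\delta\notin\mathcal B_b(\mathcal L)$, no subsequence of $\mathcal M_p$ converges to $\mathcal L$. With probability one, no subsequence of $\widehat{\mathcal M}_n$ does.*

Thus either $\mathcal B_b(\mathcal L)$ has an interior point, or both the functional and the estimator stay away from $\mathcal L$ on an open dense set of bases. The first alternative is very restrictive.

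**Proposition 2.2.** *Assume A1–A3. If $\mathcal B_b(\mathcal L)$ has an interior point, then the restriction of $f_b$ to $\mathcal L^\perp$ is a quadratic form.*

## 3 Necessity of ellipticity

Proposition 2.2 produces one quadratic form for each level $b$. In finite dimension these forms need not be proportional (Example 5.2). In infinite dimension they must be, and this gives our first main result.

**Proposition 3.1.** *Assume A1–A3, and suppose that $\mathcal B_b(\mathcal L)$ has an interior point for every $b\in(0,1)$. Let $\varepsilon$ be a symmetric random sign independent of $X$. Then*
$$\varepsilon\,Q_{\mathcal L}X\overset d=SG,$$
*where $G$ is a centred Gaussian element of $\mathcal L^\perp$ and $S$ is a positive random variable independent of $G$. In particular, if $X$ and $-X$ have the same law, then $Q_{\mathcal L}X$ is elliptical.*

The sign cannot be omitted, since $X$ and $\varepsilon X$ have the same criterion (1). Nor can the conclusion be extended from $Q_{\mathcal L}X$ to $X$, because the elliptical result survives any perturbation inside the principal subspace that is independent of the Gaussian factor.

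**Proposition 3.2.** *Assume A1. Let $G$ be centred Gaussian with injective covariance $\boldsymbol\Gamma$, whose ordered eigenvalues satisfy $\lambda_q>\lambda_{q+1}$. Let $\mathcal L$ be spanned by the first $q$ eigenfunctions. Let $X=SG+W$, where $S>0$, $W\in\mathcal L$, and $(S,W)$ is independent of $G$. Then the functional is Fisher-consistent for $\mathcal L$ in every basis and at every level.*

## 4 A single estimator under independent scores

In practice one level is used, often $b=1/2$. Consider the model
$$X=\sum_{j\ge1}s_j\xi_j\phi_j,\tag{2}$$
where $(\phi_j)$ is an orthonormal basis, $s_1\ge s_2\ge\dots>0$, the $\xi_j$ are i.i.d. without atoms, and the series converges almost surely. Then A2 holds. Our second main result is that one level already forces normality.

**Proposition 4.1.** *Assume A1, A3 and (2), and suppose that $\xi_1$ is not normal. Then $\mathcal B_b(\mathcal L)$ is nowhere dense for every $b\in(0,1)$, every $q\ge1$ and every $q$-dimensional subspace $\mathcal L$.*

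For centred scores with $s_q>s_{q+1}$, Propositions 3.2 and 4.1 give a dichotomy. If the scores are normal, the span of $\phi_1,\dots,\phi_q$ is recovered in every basis. Otherwise it is missed on an open dense set of bases. Redefining the target does not help, because $\mathcal L$ is arbitrary in Proposition 4.1.

Spherical principal components have no such difficulty when the scores are symmetric. Changing signs of scores shows that $\mathbb E[X\otimes X/\|X\|^2]$ is diagonal in $(\phi_j)$, and interchanging two scores shows that its diagonal is ordered like $(s_j)$.

The next result shows that no assumption on the eigenvalues alone can bound the error of the $S$-functional.

**Proposition 4.2.** *Assume A1. Fix $b$, $q$, a square-summable sequence $(s_j)$ as in (2), an integer $m\ge q$ and $\epsilon>0$. Choose $\alpha$ with $\alpha<b<1-(1-\alpha)^2$. There are $\eta\in(0,1)$ and a non-empty open set of bases such that, for scores with law $(1-\alpha)N(0,\eta^2)+\alpha N(0,1)$ and every basis in this set,*
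$$\limsup_{p\to\infty}\sum_{j=1}^m\|P_{\mathcal M_p}\phi_j\|^2\le\epsilon .$$

## 5 Examples

**Example 5.1 (the first moment).** In (2), take standard Cauchy scores and $s_j=3^{-j}$, and let $q=1$. Then $\mathbb E\|X\|^r<\infty$ for all $r<1$. Under A1, the functional is Fisher-consistent for the span of $\phi_1$ in every basis and at every level, although $f_b$ is not quadratic on $\phi_1^\perp$. Hence A3 cannot be replaced by lower moments in Propositions 2.2, 3.1 and 4.1.

**Example 5.2 (finite dimension).** Let $\rho$ be the biweight and $p\ge q+2$. There are a symmetric density on $\mathbb R^p$ with a finite first moment and a subspace $\mathcal L$ with the following properties. The subspace $\mathcal L$ is the unique minimizer of $\Psi_\delta$ for every basis and every level, but $Q_{\mathcal L}X$ is not elliptical. So Proposition 3.1 requires infinite dimension.

**Example 5.3 (a single level).** Take the biweight with $c=3$ and $b=\mathbb E\rho(Z)\approx0.243$, where $Z\sim N(0,1)$. This is the tuning used in the data analyses of Boente and Salibián-Barrera (2015). Let $\varphi$ be the standard normal density and $H_{10}=\varphi^{(10)}/\varphi$. In (2), with $\sum s_j^2<\infty$ and $s_q>s_{q+1}$, take independent scores that are all standard normal except $\xi_{q+1}$. Give that score the density $\varphi(1+\epsilon H_{10})$, with $\epsilon>0$ small.

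The residual process is then not elliptical, yet the functional is Fisher-consistent in every basis. So one level does not suffice in Proposition 3.1, and identical distribution cannot simply be dropped from Proposition 4.1.

## 6 Concluding Remarks

Under A1–A3, the freedom to choose both the basis and the level of an $S$-estimator requires a residual process that is elliptical up to sign. Under i.i.d. scores, the freedom to choose the basis alone requires normality.

The negative results concern open sets of bases, and they do not decide whether a particular basis, such as the Fourier basis, is exceptional for a given process. We have not treated an estimated centre, or the variant in which scores are optimized freely instead of being obtained by projection. We also do not know whether the levels $b\le1/2$ suffice in Proposition 3.1.

## A Appendix

Throughout, $Z$ and $Z'$ are standard normal variables independent of everything else.

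If $\mathbb P(Y=0)=0$, the function $s\mapsto\mathbb E\rho(Y/s)$ decreases continuously from $1$ to $0$. Its derivative $-s^{-1}\mathbb E[\rho'(Y/s)Y/s]$ is negative wherever the function is below $1$. Hence $\sigma_b(Y)$ is the unique root of $\mathbb E\rho(Y/s)=b$, and $\sigma_b(Y_n)\to\sigma_b(Y)$ whenever $Y_n\to Y$ in law.

**Proof of Proposition 2.1.** Let $\kappa=\sup_t\rho(t)/t^2<\infty$, and choose $R$ with $\mathbb P(\|X\|>R)<b/2$. The operator
$$C=(2\kappa/b)\,\mathbb E[X\otimes X\,1_{\{\|X\|\le R\}}]$$
has finite trace, and $\mathbb E\rho(\langle X,u\rangle/s)\le b/2+b\langle u,Cu\rangle/(2s^2)$. Therefore
$$f_b(u)\le\langle u,Cu\rangle,\tag{A.1}$$
and (1) is finite.

If $\delta^n\to\delta$ and $\mathcal N_n\to\mathcal M$, each term of $\Psi_{\delta^n}(\mathcal N_n)$ converges to the corresponding term of $\Psi_\delta(\mathcal M)$. The bounds (A.1) also converge termwise, and their sums $\operatorname{tr}(Q_{\mathcal N_n}C)$ converge to $\operatorname{tr}(Q_{\mathcal M}C)$. The generalized dominated convergence theorem gives (a).

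For any $\mathcal M$, its projection onto $\mathcal H_p$ has dimension $q$ for large $p$ and converges to $\mathcal M$. Comparing $\mathcal M_p$ with this projection gives (b), and then the first assertion of (c).

With probability one, the empirical distributions converge weakly, the empirical versions $C_n$ of $C$ converge in trace norm, and the empirical frequency of $\{\|X\|>R\}$ is eventually below $b/2$. On this event the argument for (a), with $C_n$ in (A.1), shows that the empirical criterion at $\mathcal N_n$ tends to $\Psi_\delta(\mathcal M)$ whenever $\mathcal N_n\to\mathcal M$. This also holds along subsequences. The same comparison shows that every limit point of $\widehat{\mathcal M}_n$ minimizes $\Psi_\delta$. □

**Proof of Proposition 2.2.** Write $f=f_b$ and $Q=Q_{\mathcal L}$. By A3 and the implicit function theorem, for $u\neq0$,
$$\partial_hf(u)=2\sqrt{f(u)}\;\frac{\mathbb E[\rho'(Y_u)\langle X,h\rangle]}{\mathbb E[\rho'(Y_u)Y_u]},\qquad Y_u=\frac{\langle X,u\rangle}{\sqrt{f(u)}}.\tag{A.2}$$
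Since $f$ is homogeneous of degree two, it is continuously differentiable on every finite-dimensional subspace, including at the origin. If $u_k\to u\ne0$ weakly, then $\langle X,u_k\rangle\to\langle X,u\rangle$ pointwise. So $f(u_k)\to f(u)$ and, by dominated convergence, $\partial_hf(u_k)\to\partial_hf(u)$.

Fix unit vectors $\phi\in\mathcal L$ and $h\in\mathcal L^\perp$. Let $\mathcal L_t$ be spanned by $\mathcal L\cap\phi^\perp$ and $\phi\cos t+h\sin t$, and define
$$D(x)=\frac{d}{dt}f(Q_{\mathcal L_t}x)\Big|_{t=0}=-\langle x,h\rangle\,\partial_\phi f(Qx)-\langle x,\phi\rangle\,\partial_hf(Qx).$$
This function is homogeneous of degree two and continuous on finite-dimensional subspaces. It is weakly sequentially continuous at each $x$ with $Qx\ne0$. We claim that
$$D(x+y)+D(x-y)=2D(x)+2D(y)\qquad\text{for all }x,y\in\mathcal H.\tag{A.3}$$

By hypothesis there are $\delta^0$, $N$ and $\epsilon>0$ such that $\mathcal B_b(\mathcal L)$ contains every basis with $\|\delta_j-\delta_j^0\|<\epsilon$ for $j\le N$. Let $\Pi$ be the projection onto the span of $\delta_1^0,\dots,\delta_N^0$. There is $\eta\in(0,1/2)$ with the following property: if $a,a'$ are orthonormal and $\|\Pi a\|,\|\Pi a'\|<\eta$, the Gram–Schmidt procedure applied to $a,a',\delta_1^0,\dots,\delta_N^0$ moves each $\delta^0_j$ by less than $\epsilon$.

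Given such a pair, list the $N$ moved vectors first, then $a,a'$, and then at most two more vectors so that the span contains $\phi$ and $h$. Complete the list to a basis $\delta$, which lies in $\mathcal B_b(\mathcal L)$. Only finitely many terms of $\Psi_\delta(\mathcal L_t)$ depend on $t$, and $t=0$ is a minimum. Hence $\sum_jD(\delta_j)=0$. The same holds after replacing $a,a'$ by $(a\pm a')/\sqrt2$. Subtracting proves (A.3) for the pair $a,a'$.

Now let $\|x\|,\|y\|<\eta$, with $Qx$ and $Qy$ linearly independent. The matrix $I_2-\operatorname{Gram}(x,y)$ is positive definite. Choose pairs $x_k,y_k$ having this Gram matrix and lying in mutually orthogonal planes, all orthogonal to $x,y,\delta^0_1,\dots,\delta^0_N$. Then $a=x+x_k$ and $a'=y+y_k$ form a pair of the kind just treated, and they converge weakly to $x$ and $y$. Passing to the limit gives (A.3) for $x,y$. Homogeneity removes the restriction on the norms, and continuity on finite-dimensional subspaces removes that of independence.

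By the polarization argument of Jordan and von Neumann (1935), $D(x-y)-D(x+y)$ is bilinear. For $u\in\mathcal L^\perp$,
$$D(u-\phi)-D(u+\phi)=2\,\partial_hf(u).$$
So $\partial_hf(u)$ is linear in $u\in\mathcal L^\perp$ for every $h\in\mathcal L^\perp$. It is linear in $h$ by (A.2). Euler's identity $2f(u)=\partial_uf(u)$ completes the proof. □

**Proof of Proposition 3.1.** By Proposition 2.2 and A2, every $f_b$ is a positive definite quadratic form on $\mathcal V=\mathcal L^\perp$. These forms decrease as $b$ increases.

*Step 1: a Gaussian mixture.* Let $T>0$ have distribution function $\rho$ and let $U$ be uniform on $(0,1)$, both independent of everything else. For $u\ne0$ and $s>0$,
$$\mathbb P(|\langle X,u\rangle|/T>s)=\mathbb E\rho(\langle X,u\rangle/s)=\mathbb P\big(\sqrt{f_U(u)}>s\big).$$
With $\Lambda=Z/T$, it follows that $\Lambda\langle X,u\rangle\overset d=\sqrt{f_U(u)}\,Z'$. By the Cramér–Wold device, $(\Lambda\langle X,u\rangle)_{u\in\mathcal V}$ has the same finite-dimensional distributions as a process $(N_u)$ that, given $U=b$, is centred Gaussian with variance form $f_b$.

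The density of $|\Lambda|$ is $\ell(x)=2\int_0^ct\varphi(xt)\rho'(t)\,dt$. It is positive and continuous on $[0,\infty)$. The substitution $s=xt$ and A1 show that $x^3\ell(x)$ has a finite positive limit at infinity. Thus, for some $c_1,c_2>0$,
$$c_1(1+x)^{-3}\le\ell(x)\le c_2(1+x)^{-3},\qquad\text{and so}\quad\mathbb E\Lambda^2=\infty.\tag{A.4}$$

*Step 2: recovering the mixing variable.* Enumerate the rationals of $(0,1)$ as $b_1,b_2,\dots$. Since $\mathcal V$ is infinite-dimensional, we can choose $v_n\in\mathcal V$ with $f_{1/2}(v_n)=1$ that is orthogonal to $v_1,\dots,v_{n-1}$ for each of $f_{b_1},\dots,f_{b_n}$. After passing to a subsequence, $f_{b_i}(v_n)\to g(b_i)\in[0,\infty]$ for every $i$. Extend $g$ to a non-increasing function on $(0,1)$, and note that $g(1/2)=1$.

Consider the Gram matrix of $v_{k+1},\dots,v_{2k}$ under $f_b$. For rational $b$ it is eventually diagonal, so its largest and smallest eigenvalues tend to $g(b)$. By monotonicity of the forms, the same holds at every continuity point of $g$. Given $U=b$, the average $k^{-1}\sum_{n=k+1}^{2k}N_{v_n}^2$ lies between these two eigenvalues, each multiplied by a $\chi_k^2/k$ variable. The average therefore converges in probability to $g(U)$ in $[0,\infty]$.

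Put $S_k^2=k^{-1}\sum_{n=k+1}^{2k}\langle X,v_n\rangle^2$, and fix a subsequence along which $S_k$ converges in law in $[0,\infty]$. Given $u\in\mathcal V\setminus\{0\}$, pass to a further subsequence along which $(\langle X,u\rangle,S_k)$ converges in law to a pair $(Y,S)$. The law of $S$ does not depend on $u$, and
$$(\Lambda Y,\Lambda^2S^2)\overset d=\big(\sqrt{f_U(u)}\,Z',\,g(U)\big),\tag{A.5}$$
where $\Lambda$ is independent of $(Y,S)$.

*Step 3: $0<S<\infty$ almost surely.* By A2 and (A.4), $\Lambda^2Y^2$ has an infinite integral over every event of positive probability determined by $S$. In (A.5), the event $\{S=0\}$ corresponds to $\{g(U)=0\}$, on which $f_U(u)\le f_{1/2}(u)$. Hence $\mathbb P(S=0)=0$.

Suppose that $b_0=\mathbb P(S=\infty)>0$. Then $b_0\le1/2$, so $\{S<\infty\}$ has positive probability. It corresponds to $\{g(U)<\infty\}$, on which $U\ge b_0$ and $f_U(u)\le f_{b_0}(u)$. This is again a contradiction.

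*Step 4: the forms are proportional.* Put $a(b)=f_b(u)/g(b)$. By (A.5),
$$\big(|Y|/S,\ |\Lambda|S\big)\overset d=\big(\sqrt{a(U)}\,|Z'|,\ \sqrt{g(U)}\big).$$
Since $|\Lambda|S$ has a density, $g$ is strictly decreasing. The conditional law of $|Y|/S$ given $|\Lambda|S=r$ is
$$\nu_r(B)=\frac{\mathbb E[1_B(|Y|/S)\,S^{-1}\ell(r/S)]}{\mathbb E[S^{-1}\ell(r/S)]}.$$
So, for almost every $b$, $\nu_{\sqrt{g(b)}}$ is the law of $\sqrt{a(b)}\,|Z'|$.

For any $r,r'>0$, (A.4) shows that $\ell(r/s)/\ell(r'/s)$ is bounded in $s>0$. Hence each $\nu_r$ is bounded by a constant multiple of each $\nu_{r'}$. A half-normal law cannot be bounded by a multiple of one with a smaller scale. Therefore $a(b)$ equals a constant $a_u$ for almost every $b$.

*Step 5: conclusion.* Now (A.5) gives $|\Lambda|\,|Y|\overset d=|\Lambda|\sqrt{a_u}\,S|Z'|$. By (A.4), $\mathbb E|\Lambda|^z$ is holomorphic for $-1<\operatorname{Re}z<2$, so the characteristic function of $\log|\Lambda|$ has only isolated zeros. Taking logarithms and cancelling this factor, we obtain
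$$|\langle X,u\rangle|\overset d=\sqrt{a_u}\,S|Z'|.$$
Applying $\sigma_{1/2}$ gives $a_u=f_{1/2}(u)/\sigma^2_{1/2}(SZ')$. By (A.1), this quadratic form is that of a trace-class operator on $\mathcal V$. Let $G$ be centred Gaussian with this covariance and independent of $S$. All one-dimensional projections of $\varepsilon Q_{\mathcal L}X$ and $SG$ have the same laws, which proves the result. □

**Proof of Proposition 3.2.** Assumption A2 holds. Shifting a centred normal variable makes its absolute value stochastically larger. Conditioning on $(S,W)$ therefore gives $f_b(u)\ge\kappa_b\langle u,\boldsymbol\Gamma u\rangle$, where $\kappa_b=\sigma_b^2(SZ)>0$. Equality holds on $\mathcal L^\perp$.

Let $\phi_j$ be the eigenfunctions and $m_j=\|P_{\mathcal M}\phi_j\|^2$. Then
$$\sum_{j\le q}(1-m_j)=\sum_{j>q}m_j=\tfrac12\|P_{\mathcal M}-P_{\mathcal L}\|_{\rm HS}^2.$$
Consequently
$$\Psi_\delta(\mathcal M)-\Psi_\delta(\mathcal L)\ge\kappa_b\operatorname{tr}\{\boldsymbol\Gamma(P_{\mathcal L}-P_{\mathcal M})\}\ge\tfrac12\kappa_b(\lambda_q-\lambda_{q+1})\|P_{\mathcal M}-P_{\mathcal L}\|_{\rm HS}^2.\tag{A.6}$$
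Proposition 2.1(b) gives $\mathcal M_p\to\mathcal L$. □

**Proof of Proposition 4.1.** Suppose that the closed set $\mathcal B_b(\mathcal L)$ has an interior point, so that $f_b$ is quadratic on $\mathcal L^\perp$. We show that $\xi_1$ is normal. Rescaling the argument of $\rho$ multiplies $f_b$ by a constant, so we may assume $\mathbb E\rho(Z)=b$.

*Step 1: reduction to a symmetric sequence.* Split the indices into consecutive blocks of length $q+1$. The span of the $\phi_j$ in the $n$th block contains a non-zero $v_n\in\mathcal L^\perp$. Scale it so that $\langle X,v_n\rangle$ is a combination of the scores of that block with a unit coefficient vector $\beta^n\in\mathbb R^{q+1}$. Pass to a subsequence along which $\beta^n\to\beta$, relabel, and put $w_n=v_{2n}-v_{2n+1}$.

The variables $\langle X,w_n\rangle$ are independent. They converge in law to the symmetric atomless variable
$$\zeta=\sum_{i=1}^{q+1}\beta_i(\xi_i-\xi_{q+1+i}).$$
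For independent copies $\zeta_i$ of $\zeta$ and $a\in\mathbb R^m$,
$$\sigma_b^2\Big(\sum_{i=1}^ma_i\zeta_i\Big)=\lim_{n\to\infty}f_b\Big(\sum_{i=1}^ma_iw_{n+i}\Big).$$
The left side is thus a quadratic form in $a$. It is invariant under permutations and sign changes, so it is a multiple of $\|a\|^2$. After rescaling $\zeta$,
$$\mathbb E\rho\Big(\sum_{i=1}^ma_i\zeta_i\Big)=b\qquad\text{for all }m\ge1,\ \|a\|=1.\tag{A.7}$$
By Cramér's theorem, independent summands of a normal variable are normal. It therefore suffices to prove that $\zeta$ is normal.

*Step 2: integral equations.* Average (A.7) over $a$ uniform on the unit sphere. Given the $\zeta_i$, the sum has the law of $(m^{-1}\sum\zeta_i^2)^{1/2}\sqrt m\,a_1$, and $\sqrt m\,a_1\to Z$ in law. The law of large numbers gives $\mathbb E\rho((\mathbb E\zeta^2)^{1/2}Z)=b$, where $\rho(\pm\infty)=1$. Hence $\mathbb E\zeta^2=1$. Appending many equal coefficients in (A.7) and using the central limit theorem, we get
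$$\mathbb E\rho\Big(\sum_{i=1}^ma_i\zeta_i+\sqrt{1-\|a\|^2}\,Z\Big)=b,\qquad\|a\|<1.\tag{A.8}$$

Let $\chi=1-\rho$, and define
$$\widehat\chi(\omega)=\int\chi(y)\cos(\omega y)\,dy,\qquad k_0(\omega)=\widehat\chi(\omega)e^{-\omega^2/2},\qquad\Delta(\omega)=e^{\omega^2/2}\,\mathbb E\cos(\omega\zeta)-1 .$$
Then $\Delta(\omega)=O(\omega^2)$ at $0$, and $|\Delta(\omega)|\le2e^{\omega^2/2}$. By Fourier inversion, (A.8) says that $\int_0^\infty k_0(\omega)\prod_i\{1+\Delta(a_i\omega)\}\,d\omega$ does not depend on $a$. Expanding the product and using induction on $m$, we obtain
$$\int_0^\infty k_0(\omega)\prod_{i=1}^m\Delta(a_i\omega)\,d\omega=0,\qquad m\ge1,\ \|a\|<1.\tag{A.9}$$

*Step 3: analytic continuation.* The function $A(z)=\int_0^1\Delta(\omega)\omega^{-z-1}d\omega$ is holomorphic for $\operatorname{Re}z<2$. Call a complex function $k$ *admissible* if $|k(\omega)|\le Ce^{-\gamma\omega^2}$ for some $C,\gamma>0$, and $\int_0^\infty k(\omega)\Delta(t\omega)\,d\omega=0$ for all small $t>0$. Write $M_k(z)=\int_0^\infty k(\omega)\omega^zd\omega$. We claim that
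$$\text{if $k$ is admissible, then $M_kA$ extends holomorphically to }\operatorname{Re}z>0.\tag{A.10}$$

Indeed, $F(t)=\int_0^{1/t}k(\omega)\Delta(t\omega)\,d\omega$ is bounded on $(0,\infty)$. For small $t$ it equals minus the integral over $(1/t,\infty)$, so
$$|F(t)|\le2C\int_{1/t}^\infty e^{-\gamma\omega^2/2}d\omega.$$
Hence $\int_0^\infty F(t)t^{-z-1}dt$ is holomorphic for $\operatorname{Re}z>0$. For $0<\operatorname{Re}z<2$ it equals $M_k(z)A(z)$, by Fubini's theorem. This proves (A.10).

The kernel $k_0$ is admissible by (A.9). Put $\mu_n=\int y^{2n}\chi(y)\,dy$, so that $0<\mu_n\le\mu_0c^{2n}$. Expanding the cosine in $\widehat\chi$ and integrating termwise gives
$$M_{k_0}(z)=2^{(z-1)/2}\,\Gamma\Big(\frac{z+1}2\Big)K(z),\qquad K(z)=\sum_{n\ge0}\frac{(-1)^n\mu_n}{(2n)!}\prod_{i=1}^n(z+2i-1).$$
The product is at most $(2|z|)^n+(4n)^n$ in modulus. So $K$ is entire, with $|K(z)|\le C'\exp(c\sqrt{2|z|})$, and $K(-1)=\mu_0>0$. By Jensen's formula,
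$$K\text{ has }O(\sqrt r)\text{ zeros in }|z|\le r.\tag{A.11}$$
Since $M_{k_0}\not\equiv0$, (A.10) continues $A$ meromorphically to the whole plane. It also shows that every pole of $A$ is a zero of $M_k$ for *every* admissible $k$.

*Step 4: there are no poles.* Suppose that $z_0$ is a pole, so that $\operatorname{Re}z_0\ge2$. We show by induction on $l$ that
$$\int_0^\infty k_0(\omega)\,\omega^{lz_0}\prod_{i=1}^m\Delta(a_i\omega)\,d\omega=0\qquad(l,m\ge0,\ l+m\ge1,\ \|a\|<1).\tag{A.12}$$
The case $l=0$ is (A.9). Assume the statement for $l$, fix $m\ge0$ and $a$, and let $k$ be the integrand in (A.12). It has Gaussian decay because $\|a\|<1$, and it is admissible by the case $(l,m+1)$. Hence $M_k(z_0)=0$, which is the case $(l+1,m)$.

Taking $m=0$ gives $K(lz_0)=0$ for all $l\ge1$, contradicting (A.11). So $A$ is entire.

*Step 5: moments.* For $0<\operatorname{Re}z<2$, let
$$J(z)=\int_0^\infty\Delta(\omega)e^{-\omega^2/2}\omega^{-z-1}d\omega=\sum_{n\ge0}\frac{(-1/2)^n}{n!}A(z-2n)+\int_1^\infty\Delta(\omega)e^{-\omega^2/2}\omega^{-z-1}d\omega.$$
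Since $A$ is entire and bounded on $\operatorname{Re}z\le0$, the right side is holomorphic for $\operatorname{Re}z>0$. In the strip $0<\operatorname{Re}z<2$ we have the standard formula
$$|y|^z=\frac2\pi\Gamma(z+1)\sin\Big(\frac{\pi z}2\Big)\int_0^\infty(1-\cos\omega y)\,\omega^{-z-1}d\omega.$$
It gives
$$\mathbb E|\zeta|^z=\mathbb E|Z|^z-\frac2\pi\Gamma(z+1)\sin\Big(\frac{\pi z}2\Big)J(z).\tag{A.13}$$

Landau's theorem states that a finite abscissa of convergence of the Laplace transform of a positive measure is a singular point (Widder, 1941, Chapter II, Theorem 5b). Apply it to the law of $\log|\zeta|$ on $(0,\infty)$. The right side of (A.13) has no singularity in $\operatorname{Re}z>0$, so all moments of $\zeta$ are finite and (A.13) holds throughout that half-plane.

The sine vanishes at even integers. Thus the symmetric variable $\zeta$ has the moments of $Z$, and is normal. □

**Proof of Proposition 4.2.** Group $\phi_{m+1},\dots,\phi_{m+2q}$ into $q$ pairs. Obtain $\delta$ from $(\phi_j)$ by replacing each pair $\phi,\phi'$ by $(\phi\pm\phi')/\sqrt2$. Let $\mathcal N$ be spanned by one $\phi_j$ from each pair.

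Suppose that the assertion fails. By Proposition 2.1(b), there are then $\eta_k\to0$, bases $\delta^k\to\delta$ and subspaces $\mathcal N_k$ such that
$$\sum_{j\le m}\|P_{\mathcal N_k}\phi_j\|^2>\epsilon,\qquad\Psi^k(\mathcal N_k)\le\Psi^k(\mathcal N)+1/k.\tag{A.14}$$
Here $\Psi^k$ is the criterion for the basis $\delta^k$ and the process $X^k$ with parameter $\eta_k$. Couple the processes so that $X^k\to X^0=\sum s_jB_jZ_j\phi_j$ almost surely, where the $B_j$ are Bernoulli$(\alpha)$, the $Z_j$ are standard normal, and all are independent.

Call $u$ *axial* if it is a multiple of some $\phi_j$. The probability that $\langle X^0,u\rangle\neq0$ is at most $\alpha<b$ for axial $u$, and at least $1-(1-\alpha)^2>b$ otherwise. If $u_k\to u$ weakly, then $\langle X^k,u_k\rangle\to\langle X^0,u\rangle$ almost surely. The definition of $\sigma_b$ therefore gives
$$\sigma_b(\langle X^k,u_k\rangle)\to0\quad\text{if and only if $u$ is axial}.\tag{A.15}$$

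Every $Q_{\mathcal N}\delta_j$ is axial. Also $\sigma_b^2(\langle X^k,u\rangle)\le(\kappa/b)\sum s_j^2\langle u,\phi_j\rangle^2$ for all $k$, with $\kappa=\sup_t\rho(t)/t^2$. Dominated convergence, as in the proof of Proposition 2.1, gives $\Psi^k(\mathcal N)\to0$. Hence $\Psi^k(\mathcal N_k)\to0$.

Along a subsequence, orthonormal bases of $\mathcal N_k$ converge weakly. Then $P_{\mathcal N_k}$ converges in the weak operator topology to an operator $P$ with $0\le P\le I$ and rank at most $q$. Put $R=I-P$. By (A.15), every $R\delta_j$ is axial. So $R^2=\sum_jR\delta_j\otimes R\delta_j$ is diagonal in $(\phi_j)$, and so is its positive square root $R$.

Since $R(\phi+\phi')$ is axial, $R$ annihilates a member of each pair. Thus $P$ fixes $q$ of the $\phi_j$ with $j>m$, and its rank forces $P\phi_j=0$ for $j\le m$. Then $\|P_{\mathcal N_k}\phi_j\|^2=\langle\phi_j,P_{\mathcal N_k}\phi_j\rangle\to0$ for $j\le m$, contradicting (A.14). □

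**Proof for Example 5.1.** For $0<r<1$, $\mathbb E\|X\|^r\le\mathbb E|\xi_1|^r\sum s_j^r<\infty$. Define the seminorm $N(u)=\sum_{j\ge2}s_j|\langle u,\phi_j\rangle|$, and put $t=\sum_{j\ge2}s_j=1/6$. By stability of the Cauchy law,
$$f_b(u)=\{s_1|\langle u,\phi_1\rangle|+N(u)\}^2$$
up to a positive factor, which we omit. This is not quadratic on $\phi_1^\perp$. At the span of $\phi_1$ the criterion equals $\Psi_0=\sum_jN(\delta_j)^2$, and $\Psi_0\le t^2$ by Minkowski's inequality.

Let $\mathcal M$ be spanned by $v=\phi_1\cos\theta+h\sin\theta$, where $h\perp\phi_1$, $\|h\|=1$ and $0\le\theta\le\pi/2$. Put $w_j=Q_{\mathcal M}\delta_j$. Then
$$\sum_j\langle w_j,\phi_1\rangle^2=\sin^2\theta,\qquad\sum_j|\langle w_j,\phi_1\rangle|N(w_j)\ge N(Q_{\mathcal M}\phi_1)=N(h)\sin\theta\cos\theta.$$
Moreover, $N(w_j)\ge N(\delta_j)-|\langle\delta_j,v\rangle|N(h)\sin\theta$. By the Cauchy–Schwarz inequality, $\sum_jN(w_j)^2\ge\Psi_0-2tN(h)\sin\theta$. Using $N(h)\le t\le s_1$ and $1-\cos\theta\le\sin\theta$, we obtain
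$$\Psi_\delta(\mathcal M)-\Psi_0\ge s_1^2\sin^2\theta+2N(h)\sin\theta\,(s_1\cos\theta-t)\ge(s_1^2-2t^2)\sin^2\theta=\frac{\sin^2\theta}{18}.$$
Proposition 2.1(b) gives Fisher-consistency. □

**Proof for Example 5.2.** We may take $c=1$. Let $X_0$ have density $g_0(x)\propto(1+\|x\|^2)^{-(p+2)/2}$. Then $\mathbb E\rho(\langle X_0,u\rangle)=F(\|u\|^2)$, where $F$ is smooth on $(0,\infty)$ and increases strictly from $0$ to $1$.

Fix a smooth non-zero function $\beta\ge0$ with compact support in $(1,2)$. For small $\epsilon>0$, the equation
$$w=\|u\|^2+\epsilon\beta(w)u_p^2$$
has a unique solution $w(u)$, and this solution is smooth. Indeed, the right side is a contraction in $w$ when $\|u\|^2\le3$, and necessarily $w=\|u\|^2$ when $\|u\|^2\ge2$. The function $d(u)=F(w(u))-F(\|u\|^2)$ is smooth, even and supported in $1\le\|u\|^2\le2$. It tends to zero with all its derivatives as $\epsilon\to0$.

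For a unit vector $\theta$, put
$$E_\theta(s)=-s^3d(\theta/\sqrt s),\qquad m_\theta(y)=\tfrac16|y|\,E_\theta^{(4)}(y^2).$$
The function $m_\theta$ is smooth, even and compactly supported. Integration by parts shows that its moments of order less than $8$ vanish. Taylor's formula gives
$$\int\rho(y/\sqrt s)\,m_\theta(y)\,dy=-\frac1{6s^3}\int_0^s(s-v)^3E_\theta^{(4)}(v)\,dv=d(\theta/\sqrt s).\tag{A.16}$$

Define $\widehat h(r\theta)=\int\cos(ry)\,m_\theta(y)\,dy$. Its derivatives of order $l$ are $O(r^{8-l})$ at the origin and decrease rapidly at infinity, with constants that tend to zero with $\epsilon$. For $l\le p+2$ they are integrable, and integration by parts produces no boundary term at the origin. The inverse Fourier transform $h$ is therefore real and even, and $|h|\le g_0/2$ for small $\epsilon$. Also $\int h=\widehat h(0)=0$, and the marginal of $h$ in the direction $\theta$ is $m_\theta$.

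Let $X_1$ have density $g_0+h$. By (A.16), $\mathbb E\rho(\langle X_1,u\rangle)=F(w(u))$. Obtain $X$ by doubling the first $q$ coordinates of $X_1$. With $w_b=F^{-1}(b)$,
$$f_b(u)=w_b^{-1}\Big\{4\sum_{j\le q}u_j^2+\sum_{j>q}u_j^2+\epsilon\beta(w_b)u_p^2\Big\}.$$
If $\epsilon\sup\beta<3$, the argument of (A.6) shows that the span $\mathcal L$ of the first $q$ axes is the unique minimizer for all $\delta$ and $b$. The ratio $f_b(e_p)/f_b(e_{p-1})$ along the last two axes depends on $b$, so $Q_{\mathcal L}X$ is not elliptical. □

**Proof for Example 5.3.** The polynomial $H_{10}$ is bounded below and has mean zero under $\varphi$, so $\varphi(1+\epsilon H_{10})$ is a density for small $\epsilon>0$. Its characteristic function is $(1-\epsilon\omega^{10})e^{-\omega^2/2}$. If $\sum s_j^2\langle u,\phi_j\rangle^2=1$, it follows that $\langle X,u\rangle$ has density $\varphi(1+\epsilon a^{10}H_{10})$, where $a=s_{q+1}\langle u,\phi_{q+1}\rangle$.

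For the biweight, the function $F(v)=\mathbb E\rho(\sqrt vZ)$ satisfies
$$F'''(v)=6c^{-6}\,\mathbb E\big[Z^61_{\{|Z|<c/\sqrt v\}}\big],\qquad F^{(4)}(v)=-6c\,v^{-9/2}\varphi(c/\sqrt v).$$
By the heat equation,
$$\mathbb E[\rho(Z)H_{10}(Z)]=2^5F^{(5)}(1)=96\,c\,(9-c^2)\varphi(c),$$
which vanishes at $c=3$. Hence $f_b(u)=\sum s_j^2\langle u,\phi_j\rangle^2$ for all $u$, and (A.6) gives Fisher-consistency in every basis. The residual process has one normal and one non-normal coordinate, so it is not elliptical. □
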